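# THE OPTIMAL ORDER OF THE ERROR EXPONENT FOR SUPPORT DETECTION WITH UNCORRELATED PEAK-LIMITED SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines, up to absolute constants, the best worst-case error exponent for support detection in Multiple Measurement Vector (MMV) models whose sources are uncorrelated and peak-limited, but possibly dependent. A fixed $M\times N$ matrix observes at most $K$ sources in bounded noise of limited power. The sources have powers in $[p_{\min},p_{\max}]$ and amplitudes at most $B$, where $B^2\ge 2p_{\max}$. Let $C_0M\le K\le N\le M^2/128$, with $C_0$ an absolute constant. Optimized over all matrices and all detectors that know these parameters, the exponent has order $1/L_\star$, where

$$L_\star=\frac{B^2p_{\max}}{p_{\min}^2}\cdot\frac KM\cdot\min\Big\{\frac{N^2}{M^2},\frac{K^2}{M}\Big\}.$$

The optimum is attained by an explicit matrix built from a linear array. When $K$ is proportional to $N$, the snapshot cost is cubic in $K/M$, and Gaussian matrices lose a further factor of order at least $M$.

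***Index Terms***— Joint Support Recovery, Multiple Measurement Vectors, Error Exponent, Sparse Arrays, Minimax Lower Bounds.

## 1. INTRODUCTION

Consider $L$ snapshots

$$\mathbf y[l]=\mathbf A\mathbf x[l]+\mathbf w[l],\qquad l=0,\dots,L-1,\tag{1}$$

where $\mathbf A\in\mathbb F^{M\times N}$ is known, $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and the signals $\mathbf x[l]$ share an unknown support $\mathcal S$ of size at most $K$. If the sources are uncorrelated, $\mathcal S$ can be identifiable for $K$ of order $M^2$ [2]. Koochakzadeh and Pal [1] proved a finite-snapshot version of this fact: for a suitable $\mathbf A$, thresholded least squares has an error probability that decays exponentially in $L$. Their sources need only be *uncorrelated and bounded*. The sharper analyses reviewed in Section 3 assume independence.

We ask how large the exponent can be made, by any choice of matrix and detector, when the sources are only known to be uncorrelated and bounded in amplitude. Put

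$$\Gamma=\frac{B^2p_{\max}}{p_{\min}^2},\qquad L_\star=\Gamma\,\frac KM\min\Big\{\frac{N^2}{M^2},\frac{K^2}{M}\Big\}.\tag{2}$$

Under the assumptions of Section 2, and for $C_0M\le K\le N\le M^2/128$, we show that the worst-case error probability satisfies

$$\tfrac14\,e^{-CL/L_\star}\ \le\ \inf_{\mathbf A}P_e(\mathbf A,L)\ \le\ 2N\,e^{-cL/L_\star}.\tag{3}$$

Three consequences follow. First, the quadratic cost $(K/M)^2$ known for independent sources is out of reach for every fixed matrix. Second, for $N<K\sqrt M$ the cost depends polynomially on the number $N$ of candidates. Third, standard designs can be polynomially suboptimal. For $N\asymp M^2$ and $K=M^{5/3}$, Gaussian matrices, non-redundant arrays and the standard coprime array have exponent $O(1/(\Gamma M^3))$, while the optimum has order $1/(\Gamma M^{8/3})$.

The reason is that uncorrelated sources may occasionally add up coherently. The peak output of a beamformer is then governed by the $\ell_1$ norm of its beampattern, and its mean power by the $\ell_2$ norm. Our detector multiplies two beams, one good in each sense. The lower bound shows that no other design does better in order.

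## 2. SIGNAL MODEL

The pairs $(\mathbf x[l],\mathbf w[l])$ are i.i.d., and we drop $l$ when it plays no role. We assume:

**(A1)** $\mathbb E(\mathbf x\mathbf x^H)=\operatorname{diag}(p_1,\dots,p_N)$, where $p_i\in[p_{\min},p_{\max}]$ on $\mathcal S$, $p_i=0$ elsewhere, and $|\mathcal S|\le K$.

**(A2)** $\mathbb E(\mathbf x\mathbf w^H)=\mathbf 0$.

**(A3)** $\mathbb E(\mathbf w\mathbf w^H)=\sigma^2\mathbf I$, with $\sigma^2\le Kp_{\max}$.

**(A4)** Almost surely $\|\mathbf x\|_\infty\le B$ and $\|\mathbf w\|_\infty\le B_w$, where $B^2\ge2p_{\max}$ and $\sigma\le B_w\le BK/M$.

**Remark 1.** *This is a subclass of the model of [1], whose bound $\|\mathbf x\|_2\le C_x$ holds with $C_x=B\sqrt K$. Our lower bounds therefore also limit any improvement in that model. They do not use the restrictions on the noise level, and they hold for $\sigma=0$. Our construction has entries of modulus at most one, so it does not defeat the noise by scaling.*

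A detector $\psi$ may know $\mathbf A$ and the parameters $K,p_{\min},p_{\max},B,\sigma^2$. For $\mathbf Y=[\mathbf y[0],\dots,\mathbf y[L-1]]$, define

$$P_e(\mathbf A,L)=\inf_\psi\ \sup\ \mathbb P(\psi(\mathbf Y)\ne\mathcal S),$$

where the supremum is over all supports and distributions satisfying (A1–A4). The error exponent of $\mathbf A$ is $\liminf_{L\to\infty}-L^{-1}\log P_e(\mathbf A,L)$.

We write $\mathbf a_i$ for the columns of $\mathbf A$, $\mathbf e_i$ for the standard basis vectors, and $e(t)=\exp(2\pi\sqrt{-1}\,t)$. The letters $c,C$ denote positive absolute constants that may change between statements, and $\lesssim$ and $\asymp$ hide such constants. One may take $C_0=6144$. No constant has been optimized.

## 3. REVIEW OF FINITE-SNAPSHOT GUARANTEES FOR $K>M$

1. *Uncorrelated bounded sources:* The closest result is Theorem 1 of [1], for real matrices with $\operatorname{rank}(\mathbf A^*\odot\mathbf A)=N$. Its exponent is $p_{\min}^2/(8\max_i(C_z^{(i)})^2)$, where
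$$C_z^{(i)}\ge\sigma_{\max}^2(\mathbf A)\,C_x^2\,b_{ii}\|\mathbf a_i\|_2^2$$
and $[b_{ij}]$ is the inverse Gram matrix of $\mathbf A^*\odot\mathbf A$. Since $b_{ii}\ge\|\mathbf a_i\|_2^{-4}$, the shortest column has $C_z^{(i)}\ge NC_x^2/M$. For $K\asymp N\asymp M^2$ and $B,p_{\min},p_{\max}\asymp1$, the guaranteed exponent is thus $O(M^{-6})$ for every matrix. By (3), the optimal order is $M^{-3}$.

2. *Independent sources:* Error bounds for Gaussian sources appear in [3, 4]. For a fixed random matrix and Gaussian sources of known powers, Fengler et al. [5] show that $(K/M)^2$ snapshots suffice up to logarithmic factors. Ramesh, Murthy and Tyagi [6] obtain the tight order $(K/M)^2\log(K(N-K))$ for independent subgaussian sources, with a fresh Gaussian matrix at each snapshot and $\log^2K\le M<K/2$. These results do not cover dependent sources.

3. *Sparse arrays:* Multiplying the outputs of two subarray beamformers is a standard way to use a coprime array [7]. A non-asymptotic analysis of nested arrays with Gaussian sources is given in [8].

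We know of no earlier result that determines the order of the best exponent over all matrices under (A1–A4).

## 4. A LOWER BOUND FOR EVERY MEASUREMENT MATRIX

We will write one column as a combination of others with small coefficients, and use that combination to conceal a source. The first lemma supplies bounded variables with prescribed correlations. It is Krivine's inversion of the arcsine law [9].

**Lemma 1.** *Let $\mathbf W$ be real and symmetric, with zero diagonal and spectral norm $\|\mathbf W\|\le1/2$. There is a zero-mean random vector $\boldsymbol\xi$ with entries $\pm1$ and $\mathbb E(\boldsymbol\xi\boldsymbol\xi^T)=\mathbf I+\mathbf W$.*

*Proof.* Apply the sine entrywise, and put $\boldsymbol\Sigma=\mathbf I+\sin[\pi\mathbf W/2]$. The spectral norm is submultiplicative under Hadamard products, so the power series gives $\|\boldsymbol\Sigma-\mathbf I\|\le\sinh(\pi/4)<1$. Thus $\boldsymbol\Sigma$ is a correlation matrix. The signs of an $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ vector have correlations $\frac2\pi\arcsin\Sigma_{jk}=W_{jk}$ for $j\neq k$. □

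The next lemma is a two-point bound. As in lower bounds for heavy-tailed mean estimation [10], the two hypotheses differ only on a rare event. Here both must also have exactly diagonal source covariance and obey the peak limit.

**Lemma 2.** *Suppose $\mathbf h\in\mathbb R^N$ has fewer than $K$ nonzero entries, and that $h_i=0$, $\mathbf A\mathbf h=\mathbf a_i$ and $\|\mathbf h\|_2\le1/8$. Then*

$$P_e(\mathbf A,L)\ge\tfrac14\exp\big(-33L\,\|\mathbf h\|_\infty^2\|\mathbf h\|_2^2/\Gamma\big).$$

*Proof.* If $\mathbf h=\mathbf 0$, the supports $\emptyset$ and $\{i\}$ are indistinguishable. Otherwise, write $\mathcal T=\operatorname{supp}(\mathbf h)$, $P=p_{\max}$, $p=p_{\min}$, $\alpha=\|\mathbf h\|_\infty$ and $\gamma=\|\mathbf h\|_2^2$. Set

$$\lambda=\frac B{2\alpha},\qquad\theta=\frac P{16\gamma\lambda^2},\qquad\eta=\frac{8\gamma p}P,\qquad t=\frac{2-\eta}{16\gamma}.$$

Since $\alpha^2\le\gamma\le1/64$ and $B^2\ge2P$, we have $\theta,\eta,t\gamma\le1/8$. Also

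$$\theta\lambda^2(2-\eta)=Pt,\qquad 2\theta\lambda^2\eta=p.\tag{4}$$

*Background.* For $j\in\mathcal T$, let $d_j=(1-th_j^2)^{1/2}$ and $v_j=h_j/d_j$. Then $d_j^2\ge7/8$ and $\|\mathbf v\|_2^2\le8\gamma/7$. We want zero-mean signs $\xi_*$ and $(\xi_j)_{j\in\mathcal T}$ with

$$\mathbb E(\xi_j\xi_k)=-tv_jv_k\quad(j\ne k),\qquad\mathbb E(\xi_*\xi_j)=\sqrt{\frac p{(1-\theta)P}}\;v_j.$$

The first set of entries forms the matrix $t(\operatorname{diag}(v_j^2)-\mathbf v\mathbf v^T)$, whose norm is at most $t\|\mathbf v\|_2^2\le1/7$. The second adds a border of norm at most $\sqrt{8/7}\,\|\mathbf v\|_2\le1/7$. Lemma 1 therefore provides the signs.

*Hypotheses.* Under $H_\nu$, for $\nu\in\{0,1\}$, draw a vector $\mathbf u$ supported on $\mathcal T$ and a sign $s$ as follows.

- With probability $1-\theta$, take $u_j=d_j\sqrt{P/(1-\theta)}\,\xi_j$ and $s=\xi_*$.
- With probability $\theta$, take a *burst* $\mathbf u=\pm\rho\lambda\mathbf h$. Its sign and $s$ are independent and uniform. Independently of them, $\rho\in\{1,\sqrt3\}$, and $\rho=\sqrt3$ has probability $(1-\eta)/2$ under $H_0$ and $(1+\eta)/2$ under $H_1$.

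The first case contributes $P(\mathbf I_{\mathcal T}-t\mathbf h\mathbf h^T)$ to $\mathbb E(\mathbf u\mathbf u^T)$, where $\mathbf I_{\mathcal T}$ is the coordinate projector. By (4), the bursts contribute $(Pt+\nu p)\mathbf h\mathbf h^T$. Hence

$$\mathbb E(\mathbf u\mathbf u^T)=P\mathbf I_{\mathcal T}+\nu p\,\mathbf h\mathbf h^T,\qquad\mathbb E(s\mathbf u)=\sqrt p\,\mathbf h.$$

Let $\mathbf z=\mathbf e_i-\mathbf h$, and define the source vector $\mathbf x=\mathbf u+\nu\sqrt p\,s\,\mathbf z$. Then

$$\mathbb E(\mathbf x\mathbf x^T)=P\mathbf I_{\mathcal T}+\nu p\,(\mathbf h+\mathbf z)(\mathbf h+\mathbf z)^T=P\mathbf I_{\mathcal T}+\nu p\,\mathbf e_i\mathbf e_i^T.$$

So (A1) holds, with support $\mathcal T$ under $H_0$ and $\mathcal T\cup\{i\}$ under $H_1$. We have $|x_i|\le\sqrt p\le B$, and for $j\in\mathcal T$,

$$|x_j|\le\max\big\{\sqrt3B/2,\ \sqrt{8P/7}\big\}+\sqrt p/8\le B.$$

Taking independent noise with i.i.d. entries $\pm\sigma$ completes (A2–A4).

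*Testing.* Since $\mathbf A\mathbf z=\mathbf 0$, both hypotheses give $\mathbf y=\mathbf A\mathbf u+\mathbf w$. Label each snapshot as background, $\rho=1$, or $\rho=\sqrt3$. Given its label, a snapshot has the same law under both hypotheses, so a test based on $\mathbf Y$ is a randomized test based on the labels. The two label distributions have Bhattacharyya coefficient

$$\beta=1-\theta+\theta\sqrt{1-\eta^2}\ge1-\theta\eta^2.$$

For probability vectors $\pi,\pi'$, the Cauchy–Schwarz inequality gives $\sum\min(\pi,\pi')\ge\frac12(\sum\sqrt{\pi\pi'})^2$. The two error probabilities of any test therefore sum to at least $\beta^{2L}/2$. Finally, $\theta\eta^2=16\alpha^2\gamma/\Gamma\le1/512$, which gives $\beta^2\ge\exp(-33\alpha^2\gamma/\Gamma)$. □

We now remove the sparsity requirement on $\mathbf h$. Let $\tilde{\mathbf A}\in\mathbb R^{2M\times N}$ stack the real and imaginary parts of $\mathbf A$.

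**Lemma 3.** *Let $C_0M\le K\le N$. Suppose $\mathbf f\in\mathbb R^N$ satisfies $f_i=0$, $\mathbf A\mathbf f=\mathbf a_i$ and $\|\mathbf f\|_2^2\le32M/N$. Then*

$$P_e(\mathbf A,L)\ge\tfrac14\exp\Big(-\frac{CLM}{\Gamma K}\max\Big\{\|\mathbf f\|_\infty^2,\frac M{K^2}\Big\}\Big).$$

*Proof.* We have $\|\mathbf f\|_1\le\sqrt{32M}$. Put $\tau=2\sqrt{32M}/K$, and consider the polytope of all $\mathbf h$ such that

- $\tilde{\mathbf A}\mathbf h=\tilde{\mathbf A}\mathbf f$;
- $h_j=f_j$ whenever $f_j=0$ or $|f_j|>\tau$;
- every other $h_j$ lies between $0$ and $\tau\operatorname{sign}(f_j)$.

This polytope contains $\mathbf f$, and $\|\mathbf h\|_1$ is linear on it. Choose a vertex $\mathbf h$ minimizing $\|\mathbf h\|_1$.

At a vertex, the coordinates strictly inside their intervals index linearly independent columns of $\tilde{\mathbf A}$, so there are at most $2M$ of them. Every other nonzero coordinate has modulus at least $\tau$. Thus $\mathbf h$ has at most $2M+\|\mathbf f\|_1/\tau\le2M+K/2<K$ nonzero entries. Moreover,

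$$\|\mathbf h\|_\infty\le\max\{\|\mathbf f\|_\infty,\tau\},\qquad\|\mathbf h\|_2^2\le\|\mathbf f\|_2^2+\tau\|\mathbf f\|_1\le\frac{96M}K\le\frac1{64}.$$

Now apply Lemma 2. □

The last lemma finds a suitable $\mathbf f$ in every matrix. It uses the exchangeability argument for leverage scores from [11], followed by averaging over disjoint groups.

**Lemma 4.** *If $N\ge40M$, there are $i$ and $\mathbf f\in\mathbb R^N$ with $f_i=0$, $\mathbf A\mathbf f=\mathbf a_i$, and*

$$\|\mathbf f\|_\infty\le20M/N,\qquad\|\mathbf f\|_2^2\le20M/N.$$

*Proof.* Let $G=\lfloor N/(8M)\rfloor\ge N/(10M)$. Choose uniformly at random an index $i$ and $G$ disjoint groups of $8M-1$ other indices.

Fix one group, and let $\mathcal J$ be its union with $\{i\}$. Let $\mathbf Q$ be the orthogonal projector onto the kernel of $\tilde{\mathbf A}_{\mathcal J}$. Since $\sum_{j\in\mathcal J}(1-Q_{jj})\le2M$, at least half of the indices in $\mathcal J$ have $Q_{jj}\ge1/2$. Given $\mathcal J$, the index $i$ is uniform in $\mathcal J$. Hence $Q_{ii}\ge1/2$ with probability at least $1/2$, and in that case we call the group good.

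For a good group, the vector $\mathbf e_i-\mathbf Q\mathbf e_i/Q_{ii}$ is supported on the group and is mapped by $\mathbf A$ to $\mathbf a_i$. Its squared norm is $1/Q_{ii}-1\le1$.

Some outcome has $G'\ge G/2$ good groups. Let $\mathbf f$ be the average of their vectors. The supports are disjoint, so $\|\mathbf f\|_\infty$ and $\|\mathbf f\|_2^2$ are both at most $1/G'\le20M/N$. □

**Theorem 1.** *Under (A1–A4), if $C_0M\le K\le N$, then every $\mathbf A\in\mathbb F^{M\times N}$ and every $L\ge1$ satisfy*

$$P_e(\mathbf A,L)\ge\tfrac14\,e^{-CL/L_\star}.$$

*Proof.* Insert the vector from Lemma 4 into Lemma 3, and note that $1/L_\star=\frac M{\Gamma K}\max\{M^2/N^2,\,M/K^2\}$. □

**Remark 2.** *With other constants, Theorem 1 also holds if the detector is told that $|\mathcal S|=K<N$.* Apply the construction independently to two halves of the columns, with $\lfloor K/2\rfloor$ in place of $K$, and compare $(H_0,H_1)$ with $(H_1,H_0)$. The two supports have equal size, and the Bhattacharyya coefficients multiply. Common independent sources fill both supports to size $K$.

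**Remark 3.** *For $\mathbb F=\mathbb C$, the sources may be required to be circularly symmetric.* Multiply each $\mathbf x[l]$ by an independent uniform phase. The proof of Lemma 2 is unchanged.

## 5. A LINEAR ARRAY THAT ATTAINS THE BOUND

Let $q\ge3$ be a prime such that

$$M\le K\le N\le q(q-1),\qquad M\le8q,\qquad M\ge\begin{cases}2q-2,&\mathbb F=\mathbb C,\\4q-4,&\mathbb F=\mathbb R.\end{cases}\tag{5}$$

By Bertrand's postulate, such a prime exists whenever $M\le K\le N\le M^2/128$. Let $g$ be a primitive root modulo $q$. Label directions by $(a,b)$ and sensors by $(t,z)$, both in $\mathbb Z_{q-1}\times\mathbb Z_q$. We use the sensors $\mathbb U\cup\mathbb V$, where

$$\mathbb U=\{(0,z):z\in\mathbb Z_q\},\qquad\mathbb V=\{(t,g^t):t\in\mathbb Z_{q-1}\},$$

and the matrix

$$A_{(t,z),(a,b)}=e\Big(\frac{at}{q-1}+\frac{bz}q\Big).\tag{6}$$

By the Chinese remainder theorem, (6) is the steering matrix of a linear array with positions $qt+(q-1)z$, on a uniform grid of $q(q-1)$ spatial frequencies. The subarray $\mathbb U$ is uniform, and $\mathbb V$ is the Welch–Costas set [12]. They share one sensor, so there are $2q-2$ sensors in all.

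Keep $N$ columns, with at most $\lceil N/q\rceil$ for each value of $b$, and regard discarded directions as inactive. For $\mathbb F=\mathbb R$, stack the real and imaginary parts of (6) and recombine the outputs into complex numbers. This replaces $\sigma^2$ by $2\sigma^2$ and $B_w$ by $\sqrt2B_w$ below. Any remaining rows are zero and are ignored.

For each snapshot, form the beams

$$U_b=\frac1q\sum_{z}e\Big(-\frac{bz}q\Big)y_{(0,z)},\qquad V_{a,b}=\frac1{q-1}\sum_te\Big(-\frac{at}{q-1}-\frac{bg^t}q\Big)y_{(t,g^t)},$$

and the statistics

$$Z_{a,b}=\operatorname{Re}\big(U_b\overline{V_{a,b}}\big),$$

$$Z'_{a,b}=|V_{a,b}|^2-\frac q{(q-1)^2}\sum_{b'\ne b}|U_{b'}|^2+\frac1{q-1}\sum_{b'\ne b}Z_{a,b'}.$$

**Lemma 5.** *With $\zeta=\sigma^2/(q(q-1))$, we have $\mathbb E(Z_{a,b})=\mathbb E(Z'_{a,b})=p_{a,b}+\zeta$. The matrix also satisfies the condition $\operatorname{rank}(\mathbf A^*\odot\mathbf A)=N$ of [1].*

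*Proof.* The signal part of $U_b$ is $\sum_{a'}x_{a',b}$. The signal part of $V_{a,b}$ is $\sum_{a',b'}\kappa_{a',b'}x_{a',b'}$, where

$$\kappa_{a',b'}=\frac1{q-1}\sum_te\Big(\frac{(a'-a)t}{q-1}\Big)\,e\Big(\frac{(b'-b)g^t}q\Big).$$

Character orthogonality, and the fact that a nontrivial Gauss sum has modulus $\sqrt q$, give

$$\kappa_{a',b}=\delta_{aa'},\qquad|\kappa_{a',b'}|=\begin{cases}1/(q-1),&a'=a,\ b'\ne b,\\\sqrt q/(q-1),&a'\ne a,\ b'\ne b.\end{cases}\tag{7}$$

Thus $x_{a,b}$ is the only source common to both beams. The shared sensor contributes the noise term $\zeta$, and $\mathbb E(U_b\overline{V_{a,b}})=p_{a,b}+\zeta$. The same calculation expresses each $p_{a,b}$ as a linear function of $\mathbf A\operatorname{diag}(\mathbf p)\mathbf A^H$, for arbitrary $\mathbf p$. This proves the rank condition.

Next, $\mathbb E|U_{b'}|^2=\sum_{a'}p_{a',b'}+\sigma^2/q$, while (7) gives

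$$\mathbb E|V_{a,b}|^2=p_{a,b}+\frac q{(q-1)^2}\sum_{b'\ne b}\sum_{a'}p_{a',b'}-\frac1{q-1}\sum_{b'\ne b}p_{a,b'}+\frac{\sigma^2}{q-1}.$$

Substituting these in the definition of $Z'_{a,b}$ leaves $p_{a,b}+\zeta$. □

**Lemma 6.** *Under (A1–A4) and (5),*

$$\mathbb E(Z_{a,b}^2)\lesssim B^2p_{\max}\frac{N^2K}{M^3},\qquad\mathbb E\big((Z'_{a,b})^2\big)\lesssim B^2p_{\max}\frac{K^3}{M^2}.$$

*Proof.* Let $K_b$ be the number of active sources with second coordinate $b$. Then $K_b\le\lceil N/q\rceil$ and $\sum_bK_b\le K$. Since $q\asymp M\le K$ and $B_w\le BK/M$,

$$|U_b|\le BK_b+B_w\lesssim\frac{BN}M,\qquad\sum_b(BK_b+B_w)\lesssim BK.\tag{8}$$

By (7) and (A1–A4),

$$|V_{a,b}|\lesssim\frac{BK}{\sqrt M},\qquad\mathbb E|V_{a,b}|^2\lesssim\frac{Kp_{\max}}M.\tag{9}$$

The first claim follows by multiplying the squared peak bound for $U_b$ by the power bound for $V_{a,b}$.

Now consider the three terms of $Z'_{a,b}$. By (8) and (9), the first two are, apart from sign, nonnegative variables of size $\lesssim B^2K^2/M$ and mean $\lesssim Kp_{\max}/M$. Their second moments are therefore $\lesssim B^2p_{\max}K^3/M^2$. By Minkowski's inequality, the root mean square of the third term is at most

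$$\frac1{q-1}\sum_{b'}(BK_{b'}+B_w)\big(\mathbb E|V_{a,b'}|^2\big)^{1/2}\lesssim\frac{BK}M\Big(\frac{Kp_{\max}}M\Big)^{1/2},$$

which is smaller still. □

The detector uses $Z$ if $N\le K\sqrt M$, and $Z'$ otherwise. By Lemma 6, the chosen statistic has variance at most $C_1p_{\min}^2L_\star$ for an absolute constant $C_1$. We apply the median-of-means method (see [10]). Split the snapshots into $J=\lfloor L/n\rfloor$ blocks of length $n=\lceil64C_1L_\star\rceil$. Declare a direction active if more than half of its block averages exceed $\zeta+p_{\min}/2$. Unlike the detector of [1], this one uses the upper bound $K$.

**Theorem 2.** *Under (A1–A4) and (5), the matrix and detector above have error probability at most $2Ne^{-cL/L_\star}$ for every $L\ge1$.*

*Proof.* By Chebyshev's inequality, a block average deviates from its mean by $p_{\min}/2$ or more with probability at most $4C_1L_\star/n\le1/16$. By Lemma 5, a wrong decision on one direction requires such a deviation in at least $J/2$ blocks. The blocks are independent, so this has probability at most $2^J16^{-J/2}=2^{-J}$. A union bound gives $N2^{-J}\le2N\,2^{-L/n}$. Finally, $n\lesssim L_\star$ because $L_\star\ge1$. □

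**Corollary 1.** *Under (A1–A4), if $C_0M\le K\le N\le M^2/128$, then (3) holds. For every $0<\delta\le1/N$, the least number of snapshots with which some matrix and detector guarantee error probability at most $\delta$ is $\Theta(L_\star\log(1/\delta))$.*

*Proof.* By Theorem 1, $L\ge C^{-1}L_\star\log(1/(4\delta))$ is necessary. By Theorem 2, $L\ge c^{-1}L_\star\log(2N/\delta)$ is sufficient. □

**Remark 4.** *For $N\ge M^{3/2}$, plain averaging suffices.* By (8) and (9), $|Z|\lesssim B^2NK/M^{3/2}$ and $|Z'|\lesssim B^2K^2/M$. The chosen statistic is then bounded by $Cp_{\min}L_\star$, and Bernstein's inequality gives the bound of Theorem 2. In this range, as in [1], the detector can simply threshold a linear function of the sample covariance matrix.

## 6. COMPARISON WITH STANDARD DESIGNS

Lemmas 2 and 3 also bound the performance of particular matrices, whatever the detector.

**Theorem 3.** *Assume (A1–A4) and $C_0M\le K\le N$. In each case below, $P_e(\mathbf A,L)\ge\frac14e^{-CL/L_{\mathbf A}}$ for all $L\ge1$.*

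*(i) If $\mathbf A$ has i.i.d. $\mathcal N(0,1)$ entries, then with probability at least $1-2e^{-M/2}$ one may take $L_{\mathbf A}=\Gamma K^3/M^2$.*

*(ii) Let $A_{mn}=e(d_mn/N)$, with integer positions $d_m$ distinct modulo $N$. Suppose each nonzero lag $d_m-d_{m'}$ occurs at most $r\ge1$ times modulo $N$. Then one may take*

$$L_{\mathbf A}=\Gamma\,\frac K{M^2}\min\Big\{\frac{N^2}r,\,K^2\Big\}.$$

*(iii) For the coprime array, given by (6) with sensors $\mathbb U\cup\{(t,0):t\in\mathbb Z_{q-1}\}$, $M=2q-2$ and $N=q(q-1)$, one may take $L_{\mathbf A}=\Gamma M^3$.*

*Proof.* (i) Let $k=K-1$, let $\mathbf A'=[\mathbf a_2,\dots,\mathbf a_K]$, and put

$$\Delta=\sup_{\|\mathbf z\|_2=1}\Big(k\sqrt{2/\pi}-\|\mathbf A'^T\mathbf z\|_1\Big).$$

Symmetrization and the contraction principle [13] give $\mathbb E\Delta\le2\,\mathbb E\|\sum_{j=2}^K\epsilon_j\mathbf a_j\|_2\le2\sqrt{kM}$, where the $\epsilon_j$ are independent signs. The function $\Delta$ is $\sqrt k$-Lipschitz in $\mathbf A'$. By Gaussian concentration, with probability at least $1-2e^{-M/2}$ we have both $\Delta\le3\sqrt{kM}$ and $\|\mathbf a_1\|_2\le2\sqrt M$.

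On this event $\|\mathbf A'^T\mathbf z\|_1\ge k/2$ for all unit vectors $\mathbf z$. Equivalently, $\mathbf A'[-1,1]^k$ contains the ball of radius $k/2$. Hence $\mathbf a_1=\mathbf A'\mathbf h$ with $\|\mathbf h\|_\infty\le4\sqrt M/k$ and $\|\mathbf h\|_2^2\le16M/k$. Lemma 2 applies.

(ii) We combine Rudin's fourth-moment argument [14] with the truncation method of Lyubarskii and Vershynin [15]. For $F_n=\sum_mc_me(d_mn/N)$, Parseval's identity and the Cauchy–Schwarz inequality give

$$\frac1N\|F\|_4^4=\sum_{d\in\mathbb Z_N}\Big|\sum_{d_m-d_{m'}\equiv d}c_m\overline{c_{m'}}\Big|^2\le(1+r)\|\mathbf c\|_2^4\le\frac{2r}{N^2}\|F\|_2^4.$$

A vector $\mathbf v$ in the row space of $\tilde{\mathbf A}$ is a sum of two orthogonal pieces, with frequencies in $\{d_m\}$ and $\{-d_m\}$ respectively. The triangle inequality then gives $\|\mathbf v\|_4^4\le8r\|\mathbf v\|_2^4/N$.

Let $\boldsymbol\Pi$ be the orthogonal projector onto this row space. Its trace is at most $2M$, so for some $i$ the vector $\mathbf v_0=\boldsymbol\Pi\mathbf e_i$ has $\|\mathbf v_0\|_2^2\le2M/N$. Given $\mathbf v_k$, form $\mathbf f_k$ by deleting its entries of modulus above $\sqrt{32r/N}\,\|\mathbf v_k\|_2$, and set $\mathbf v_{k+1}=\boldsymbol\Pi(\mathbf v_k-\mathbf f_k)$. The fourth-moment bound gives

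$$\|\mathbf v_{k+1}\|_2\le\|\mathbf v_k-\mathbf f_k\|_2\le\|\mathbf v_k\|_2/2.$$

Thus $\mathbf f'=\sum_k\mathbf f_k$ satisfies $\boldsymbol\Pi\mathbf f'=\mathbf v_0$, and so $\mathbf A\mathbf f'=\mathbf a_i$. It also satisfies

$$\|\mathbf f'\|_2\le\sqrt{8M/N}\le1/2,\qquad\|\mathbf f'\|_\infty\le16\sqrt{rM}/N.$$

Apply Lemma 3 to $\mathbf f=(\mathbf f'-f'_i\mathbf e_i)/(1-f'_i)$, whose norms are at most twice those of $\mathbf f'$.

(iii) Here $\mathbf A\mathbf x$ depends only on the row and column sums of the table $(x_{a,b})$. With $k=q-2$, let

$$\mathbf h=\frac1k\sum_{j=1}^k\big(\mathbf e_{(0,j)}+\mathbf e_{(j,0)}-\mathbf e_{(j,j)}\big).$$

It has the same row and column sums as $\mathbf e_{(0,0)}$, and $3k<K$ nonzero entries, each of modulus $1/k$. The condition $C_0M\le N$ ensures that $\|\mathbf h\|_2^2=3/k\le1/64$. Lemma 2 applies with $\|\mathbf h\|_\infty^2\|\mathbf h\|_2^2=3/k^3$. □

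A Golomb ruler of length less than $N$ has $r\le2$. The table lists the reciprocal of the error exponent for $N\asymp M^2$, in units of $\Gamma$ and up to constants, under (5) and $K\ge C_0M$.

| Design | General $K$ | $K=M^{5/3}$ | $K\asymp N$ |
|---|---|---|---|
| Gaussian matrix or Golomb ruler (lower bound) | $K^3/M^2$ | $M^3$ | $M^4$ |
| Coprime array (lower bound) | $M^3$ | $M^3$ | $M^3$ |
| Array of Section 5 (optimal order) | $\min\{K^3/M^2,\,KM\}$ | $M^{8/3}$ | $M^3$ |

The array of Section 5 is the coprime array with each sensor $(t,0)$ moved to $(t,g^t)$, so the gain requires no additional sensors. Part (ii) also shows that redundancy is necessary. When $K\asymp N$, an array of that form whose exponent has the optimal order must repeat some nonzero lag $\Omega(M)$ times modulo $N$.

## 7. CONCLUSION

For uncorrelated peak-limited sources satisfying (A1–A4), and $C_0M\le K\le N\le M^2/128$, the best worst-case error exponent of any fixed matrix and detector has order $1/L_\star$. When $K\asymp N\asymp M^2$ and $B,p_{\min},p_{\max}\asymp1$, the guarantee of [1] can thus be improved from $O(M^{-6})$ to order $M^{-3}$, and no further. The upper and lower bounds in (3) have prefactors that differ by a factor of order $N$, so they determine the number of snapshots at constant error probability only to within a factor $\log N$. That factor, and the sharp constant in the exponent, remain open.
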